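\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A log-rank de Finetti theorem]{A log-rank de Finetti theorem and the accuracy of SDP hierarchies for polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the accuracy of a solution of a moment relaxation in terms of its rank, with no dependence on the number of variables. Our main result is a de Finetti theorem for real maximally symmetric states on $\ell$ systems. If the rank is at most $r$ and $\ell\ge Ca^2\log r$, then the state agrees with a probability measure on the hypersphere up to $O((a^2\log r/\ell)^4)$ on all forms of degree $2a$ bounded by one. A rank bound forces an exact representing measure only when it is linear in $\ell$, but for fixed $a$ approximate measures thus exist up to exponential rank. For quartic forms, known examples show that the exponent $4$ is optimal and that the range of $\log r$ is optimal up to a factor $\log \ell$. We also treat every convex body, where the error in degree $d$ is $O_d((\log^2r/\ell)^{1/4})$ once $\ell\ge C_d\log^2 r$. In the weaker trace norm, we prove a square-root bound for all permutation invariant quantum states in which entropy replaces $\log r$.
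\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

This paper is concerned with the following question: \emph{How large must the rank of a moment matrix be before it can seriously overstate the maximum of a polynomial?} The basic example is the problem
\begin{center}
\begin{tabular}{ll}
maximize & $T(x)$\\
subject to & $x\in S^{n-1}$,
\end{tabular}
\end{center}
for a form $T$ of degree $2a$. Write $\nu$ for its maximum and $\nu_{\min}$ for its minimum. Level $\ell$ of the hierarchy of semidefinite programs (SDPs) of Lasserre and Parrilo~\cite{Las,Par} replaces $x$ by a real matrix $M\ge0$ of trace one on $(\R^n)^{\otimes\ell}$ whose entries are symmetric in all $2\ell$ indices. Following Doherty and Wehner~\cite{DW}, we call $M$ a \emph{maximally symmetric state}. The objective becomes $\tr(Z_TM_a)$, where $M_a$ is the reduced state on $a$ systems and $Z_T$ is the symmetric tensor of $T$.

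There are two standard reasons to trust such a solution. The first is that $\ell$ is large compared with $n$. The relative error is then $O_a(n/\ell)$, by the work of Reznick~\cite{Rez} or by the real de Finetti theorem of~\cite{DW}. Fang and Fawzi~\cite{FF} improved this to $O_a((n/\ell)^2)$, and Blomenhofer and Laurent~\cite{BL} gave the corresponding de Finetti theorem. The optimal order for fixed $n$ was recently found to be $\ell^{-4}$~\cite{BGH,BKSl}. For $\ell\ll n$, the bound of~\cite{BGGLT,JWX} approximates $\max|T|$ only within a factor $O_a((n/\ell)^{a-1})$.

The second reason is that $M$ has small rank. The flat extension theorem of Curto and Fialkow~\cite{CF,Lau} gives an exact representing measure when the rank stops growing with the level, and almost flat matrices are studied in~\cite{KPV}. As a condition on the rank alone, exactness is very restrictive. Blekherman~\cite{Ble} showed that for $\ell\ge3$ a representing measure exists when $\rank M\le3\ell-3$, and that this bound is tight. On the other hand, the condition does not involve $n$.

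Doherty and Wehner remark that their argument resembles Laurent's approach~\cite{Lau} to the results of Curto and Fialkow. Here we show that, for the purpose of approximation, the two reasons are instances of a single one: $\ell$ is large compared with the \emph{logarithm of the rank}.

\subsection{Result}

Throughout, $r\ge2$, logarithms are natural, and $C,c$ are positive universal constants that may change from line to line. We use the norm of~\cite{DW},
\[
\|A\|_{F1}=\sup\{\tr(Z_FA):\ F\text{ a form of degree }2a,\ \|F\|_\infty\le1\},
\]
where $\|F\|_\infty=\max_{S^{n-1}}|F|$. On maximally symmetric matrices it dominates the trace norm.

\begin{theorem}[Log-rank de Finetti theorem]\label{thm:main}
Let $M$ be a maximally symmetric state on $(\R^n)^{\otimes\ell}$ of rank at most $r$, and let $\ell\ge Ca^2\log r$. Then there is a probability measure $\mu$ on $S^{n-1}$ with
\[
\Big\|M_a-\int\proj{x}^{\otimes a}d\mu(x)\Big\|_{F1}\le C\Big(\frac{a^2\log r}{\ell}\Big)^4 .
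\]
\end{theorem}

The number of variables is arbitrary, and $M$ need not be close to a flat matrix. Since every $M$ has rank at most $(\ell+1)^{n-1}$, the theorem recovers the dimension-dependent rates above up to logarithmic factors. It also shows that a solution which overstates $\nu$ by a fixed fraction of $\nu-\nu_{\min}$ has rank exponential in $\ell/a^2$ (Corollary~\ref{cor:rank}). Optimality is discussed in Section~\ref{sec:limits}.

Our next two results allow constraints, and are stated for functionals. A linear functional $L$ on the polynomials of degree at most $2\ell$ has \emph{level} $\ell$ if $L(q^2)\ge0$ whenever $\deg q\le\ell$. Its \emph{rank} is that of its moment matrix, the matrix of the form $L(qq')$ on the polynomials of degree at most $\ell$. It is \emph{normalized} if $L(1)=1$. It \emph{satisfies} $g\ge0$ if $L(gq^2)\ge0$ whenever $\deg(gq^2)\le2\ell$, and it \emph{lives on the sphere} if it vanishes on the multiples of $1-|x|^2$ in its domain.

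\begin{theorem}[Explicit measure, with constraints]\label{thm:explicit}
Let $L$ be a normalized functional of level $\ell\ge Cd^2\log r$ and rank at most $r$ that lives on the sphere. Let $V(x)$ be the supremum of $-g(x)$ over all $g$ of degree at most $d$ such that $\|g\|_\infty\le1$ and $L$ satisfies $g\ge0$. Put $\epsilon=C(d^2\log r/\ell)^2$. Then there is a probability measure $\mu$ on $S^{n-1}$ with
\[
\int V\,d\mu\le\epsilon\qquad\text{and}\qquad\Big|L(F)-\int F\,d\mu\Big|\le\epsilon\|F\|_\infty\quad\text{whenever }\deg F\le d .
\]
\end{theorem}

Thus a sample from $\mu$ nearly satisfies all the constraints at once, however many there are. The measure is given by a formula involving $L$ and one Gaussian matrix, which is suitable with probability at least $1/3$.

At the price of weaker exponents, Euclidean geometry can be dropped altogether.

\begin{theorem}[Arbitrary convex bodies]\label{thm:convex}
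For every $d$ there is a constant $C_d$ with the following property. Let $K\subset\R^n$ be a convex body. Let $L$ be a normalized functional of level $\ell\ge C_d\log^2r$ and rank at most $r$ that satisfies every affine inequality valid on $K$. Then there is a probability measure $\mu$ on $K$ with
\[
\Big|L(F)-\int F\,d\mu\Big|\le C_d\Big(\frac{\log^2r}{\ell}\Big)^{1/4}\max_K|F|\quad\text{whenever }\deg F\le d .
\]
\end{theorem}

The constant depends on neither $n$ nor $K$. For a polytope, Farkas' lemma shows that it is enough to impose the facet inequalities, so the theorem applies to the usual Lasserre relaxation. No products of constraints are needed.

Rank is not stable under perturbation. If one is content with the trace norm, $\log r$ can be replaced by the von Neumann entropy $S$, and maximal symmetry is not needed. The usual trace norm bounds depend polynomially on $n$~\cite{CKMR,JWX2}.

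\begin{theorem}[Entropic version]\label{thm:entropy}
Let $M$ be a permutation invariant state on $(\mathbb{C}^n)^{\otimes\ell}$ and let $a\le k\le\ell/2$. Then there is a probability measure $\mu$ on unit vectors with
\[
\Big\|M_a-\int\proj{x}^{\otimes a}d\mu(x)\Big\|_1\le15\sqrt{\frac{a\,S(M_k)}{k}} .
\]
If $M$ is maximally symmetric, the vectors can be taken real.
\end{theorem}

\subsection{Proof idea}

A measure with $r$ atoms is easy to handle because one can take a union bound over the atoms. Our starting point is that a functional of rank $r$ admits a union bound at the same cost, although it need not come from a measure at all. The role of the atoms is played by the polynomial reweightings $L(w\,\cdot)$, a standard tool in rounding~\cite{BKeS,BKoS}.

We use this union bound twice. First, it gives a Johnson--Lindenstrauss lemma~\cite{JL} for moment functionals, which projects the problem to dimension $O(\log r)$. In that dimension we apply a squared polynomial kernel, as in~\cite{DW,FF}. For fixed degree, this splits $L$ into pieces that are concentrated within $O(\log r/\ell)$ of their means.

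Concentration is not sufficient, because a polynomial can be small on a ball without having a low degree certificate of this fact. The second use of the union bound is a comparison of weak and strong moments. It lets us replace the arguments of a multilinear form by true vectors, one at a time, and so bound the Taylor terms on each piece. The fourth power is then obtained by absorbing the cubic Taylor term into the quadratic one, in the spirit of Fefferman and Phong~\cite{FP}. For convex bodies we apply the moment comparison to powers of a matrix pencil instead.

For true random vectors, Lata{\l}a and Nayar~\cite{LN} used the rank of Hadamard powers to compare weak and strong moments. Fixing some arguments of a tensor is the folding method of~\cite{BGGLT,JWX}, where the loss depends on $n$.

\section{Basic concepts}

\subsection{Moment functionals}\label{sec:facts}

Let $\Lambda$ have level $k$ and rank at most $r$. The rank remains at most $r$ if we restrict $\Lambda$ to a lower level, or pass to $\Lambda(q^2\,\cdot)$ at level $k-\deg q$. The same holds for $\Lambda(w\,\cdot)$ at any level up to $k-\deg w$ at which it is positive. The functional $\Lambda\otimes\Lambda$ in two sets of variables $x,x'$ has level $k$ and rank at most $r^2$, because its moment matrix is a principal submatrix of a Kronecker square.

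We write $|\cdot|$ for the Euclidean norm. For a vector $y$ of polynomials put $\|y\|_{2j}=\Lambda(|y|^{2j})^{1/2j}$. The following facts hold whenever the expressions involved have degree at most $2k$.

\begin{enumerate}
\item[(a)] Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. Hence $\Lambda$ respects such inequalities after polynomials are substituted into them. In particular, for normalized $\Lambda$ we have Jensen's inequality $\Lambda(q)^{2j}\le\Lambda(q^{2j})$.
\item[(b)] We have $|\Lambda\ip{y}{z}|\le\|y\|_2\|z\|_2$. By Lagrange's identity, $|y|^{2j}|z|^{2j}-\ip{y}{z}^{2j}$ is a sum of squares.
\item[(c)] For normalized $\Lambda$, the quantity $\|y\|_{2j}$ is nondecreasing in $j$. Indeed, the sequence $\Lambda(|y|^{2j})$ is log-convex, since $|y|^{2j-2}(\lambda+|y|^2)^2$ is a sum of squares for all real $\lambda$.
\item[(d)] For a standard Gaussian vector $g$ we have $\E\ip{g}{y}^{2j}=(2j-1)!!\,|y|^{2j}$, and $(2j/e)^j\le(2j-1)!!\le j^j$.
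\end{enumerate}

For the whole paper we let
\[
s=\text{the least power of two with }e^s\ge4r,\qquad p=16s .
\]
Both numbers are $O(\log r)$.

\subsection{Maximally symmetric matrices}\label{sec:msym}

A maximally symmetric state $M$ on $\ell$ systems defines a functional $L$. We put $L(F)=\tr(Z_FM_j)$ for forms $F$ of degree $2j\le2\ell$, and $L=0$ on forms of odd degree. Then $L$ is normalized and lives on the sphere. Modulo $1-|x|^2$, a polynomial of degree at most $\ell$ is a sum of two forms of degrees $\ell$ and $\ell-1$. Hence $L$ has level $\ell$ and rank $\rank M+\rank M_{\ell-1}$.

A bipartite state with positive partial transpose has rank at least that of either of its marginals~\cite{HSTT}. Since $M$ is unchanged by transposing one system, we obtain $\rank L\le2\rank M$.

\subsection{Norms and duality}\label{sec:duality}

The norm of a multilinear map $B$ between Euclidean spaces is the maximum of $|B(v_1,\dots,v_j)|$ over unit vectors. By a theorem of Banach~\cite{Ban}, the symmetric multilinear form associated with a form $F$ has norm $\|F\|_\infty$.

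Let $L$ be a linear functional on a finite dimensional space of continuous functions on a compact set. Suppose that $L(F)\le\max F+\epsilon$ whenever $\max|F|\le1$. The minimax theorem then gives a probability measure $\mu$ with $|L(F)-\int F\,d\mu|\le\epsilon\max|F|$ for all $F$ in the space.

\section{Moment inequalities at low rank}

\subsection{A union bound}

The first lemma controls infinitely many reweightings at the cost of $r$ of them. Its proof uses a basis of nearly maximal volume, as in Auerbach's lemma and the barycentric spanners of~\cite{AK}.

\begin{lemma}\label{lem:union}
Let $\Lambda$ have level $k$ and rank at most $r$. Let $h$ be a random polynomial of degree at most $k$ with integrable coefficients. Let $W$ be a set of polynomials of degree at most $k$ such that $\Lambda(wh)\ge0$ for all $w\in W$ and all values of $h$. Then for $\tau>1$, with probability at least $1-1/\tau$,
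\[
\Lambda(wh)\le2\tau r\,\Lambda(w\,\E h)\qquad\text{for all }w\in W .
\]
\end{lemma}

\begin{proof}
Let $E$ be the smallest linear subspace that contains $h$ almost surely. Then $\|\lambda\|=\E|\lambda(h)|$ is a norm on $E^*$. The restrictions $\lambda_w$ of $\Lambda(w\,\cdot)$ to $E$ span a space of dimension at most $r$, and $\|\lambda_w\|=\Lambda(w\,\E h)$. We may discard those $w$ with $\lambda_w=0$, and rescale the others so that $\|\lambda_w\|=1$.

Among the bases of this span that consist of functionals $\lambda_w$, choose one, $(\lambda_i)$, whose determinant has absolute value at least half the supremum. By Cramer's rule, every $\lambda_w$ has coefficients in $[-2,2]$ in this basis. Therefore $\lambda_w(h)\le2\sum_i\lambda_i(h)$ for all $w$. The right hand side is nonnegative and has mean at most $2r$. Now apply Markov's inequality.
\end{proof}

\subsection{Weak and strong moments}

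Moments of order larger than $\log r$ are almost attained in a single direction.

\begin{lemma}\label{lem:weak}
Let $t\ge16s$ be a multiple of $s$, and let $y$ be a vector of polynomials of degree at most $j$. If $\Lambda$ has level $2tj$ and rank at most $r$, then
\[
\max_{|v|=1}\|\ip{v}{y}\|_{2t}\ge\big(1-2\sqrt{s/t}\,\big)\|y\|_{2t}.
\]
\end{lemma}

\begin{proof}
Put $N(v)=\|\ip{v}{y}\|_{2t}$ and $\sigma=\max_{|v|=1}N(v)$. By (a), $N^{2t}$ is convex. So $N$ is a seminorm, and it is $\sigma$-Lipschitz.

Apply Lemma~\ref{lem:union} with $\tau=2$ to $h=\ip{g}{y}^{2s}$, where $g$ is standard Gaussian. Take for $W$ the set of all sums of squares of degree at most $2tj$. Since $4r(2s-1)!!\le(es)^s$, with probability at least $1/2$ we have
\[
\Lambda\big(w\ip{g}{y}^{2s}\big)\le(es)^s\Lambda\big(w|y|^{2s}\big)\qquad\text{for all }w\in W .
\]
Use this $t/s$ times, with $w$ a product of even powers of $\ip{g}{y}$ and $|y|$. It follows that $N(g)\le b:=\sqrt{es}\,\|y\|_{2t}$ with probability at least $1/2$.

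By Gaussian isoperimetry, $\Pr[N(g)>b+\sigma u]\le\Pr[\gamma>u]$ for all $u\ge0$, where $\gamma$ is a standard normal variable. Let $\Gamma=(\E\gamma^{2t})^{1/2t}\ge\sqrt{2t/e}$. Then (d) and Minkowski's inequality give
\[
\Gamma\|y\|_{2t}=\big(\E N(g)^{2t}\big)^{1/2t}\le b+\sigma\Gamma .
\]
Divide by $\Gamma$ and use $e/\sqrt2<2$.
\end{proof}

\subsection{Multilinear maps}

We can now transfer a bound that holds at true points to the functional, without having a certificate for that bound.

\begin{lemma}\label{lem:multi}
Let $\Lambda$ have level $2pj$ and rank at most $r$. Let $u$ be a vector of affine polynomials, and let $B$ be a vector valued $j$-linear map of norm at most one. Then
\[
\|B(u,\dots,u)\|_{2p}\le\big(2\|u\|_{2pj}\big)^j .
\]
\end{lemma}

\begin{proof}
We prove $\Lambda(|B(u,\dots,u)|^{2p})\le4^{pj}\Lambda(|u|^{2pj})$ by induction, the case $j=0$ being trivial. Lemma~\ref{lem:weak} with $t=p$ gives a unit vector $v$ with
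\[
\Lambda\big(|B(u,\dots,u)|^{2p}\big)\le4^p\Lambda\big(\ip{v}{B(u,\dots,u)}^{2p}\big).
\]
We can write $\ip{v}{B(u,\dots,u)}=\ip{u}{B'(u,\dots,u)}$ with $B'$ a $(j-1)$-linear map of norm at most one. By (b), the right hand side is at most $4^p\Lambda'(|B'(u,\dots,u)|^{2p})$, where $\Lambda'=\Lambda(|u|^{2p}\,\cdot)$. This functional has level $2p(j-1)$ and rank at most $r$, so the induction hypothesis applies to it.
\end{proof}

\section{Localization on the hypersphere}\label{sec:local}

In this section $L$ is normalized, has level $\ell$ and rank at most $r$, and lives on the sphere. We fix a degree $d\ge1$, put $P=pd$, and assume that $\ell\ge CP$ with $C$ large. Define the cone of weights
\[
\W=\{w:\ \deg w\le\ell/2,\ \ L(wq^2)\ge0\text{ whenever }\deg q\le2P\}.
\]
For $w\in\W$, the functional $L_w=L(w\,\cdot)$ has level $2P$ and rank at most $r$.

\subsection{Reducing the dimension}

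A single projection works for all weights. This matters because the weights that we use later depend on the projection.

\begin{lemma}\label{lem:JL}
There are a universal integer $C_1$ and a linear map $G:\R^n\to\R^D$, with $D=C_1P$, such that every $w\in\W$ satisfies
\begin{align}
L_w(|Gx|^2)&\le2L_w(1),\label{eq:JL1}\\
(L_w\otimes L_w)\big(|x-x'|^{2P}\big)&\le2^P(L_w\otimes L_w)\big(|Gx-Gx'|^{2P}\big).\label{eq:JL2}
\end{align}
\end{lemma}

\begin{proof}
Let $G$ have independent centered Gaussian entries of variance $1/D$. Put $h(y)=(|Gy|^2-|y|^2)^P$, which is a square because $P$ is even. We have $\E h(y)=\eta|y|^{2P}$ with $\eta=\E(\chi_D^2/D-1)^P$. Bernstein's inequality gives $\eta^{1/P}\le C\sqrt{P/D}$ for $D\ge P$, so we can choose $C_1$ with $\eta\le16^{-P}$. As $4r\le e^P$, this implies $6r^2\eta\le2^{-P}$.

Apply Lemma~\ref{lem:union} twice with $\tau=3$. The first application is to $L$, $h(x)$ and $\W$. The second is to $L\otimes L$, $h(x-x')$ and the weights $w(x)w(x')$ with $w\in\W$. With probability at least $1/3$ we obtain, for all $w\in\W$,
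\[
L_w(h(x))\le L_w(1),\qquad (L_w\otimes L_w)(h(x-x'))\le2^{-P}(L_w\otimes L_w)\big(|x-x'|^{2P}\big).
\]
The first bound gives \eqref{eq:JL1}, by the inequality $P\xi\le\xi^P+P-1$ with $\xi=|Gx|^2-|x|^2$. The second gives \eqref{eq:JL2}, by the inequality $\alpha^P\le2^{P-1}(\beta^P+(\beta-\alpha)^P)$ with $\alpha=|x-x'|^2$ and $\beta=|Gx-Gx'|^2$.
\end{proof}

\subsection{A partition of unity}

\begin{lemma}\label{lem:local}
There are a probability measure $\pi$ on $S^D$ and normalized functionals $\Lambda_v$ of level $2P$ and rank at most $r$, living on the sphere, with the following properties.
\begin{enumerate}
\item[(i)] $L(F)=\int\Lambda_v(F)\,d\pi(v)$ whenever $\deg F\le d$.
\item[(ii)] If $\deg g\le d$ and $L$ satisfies $g\ge0$, then $\Lambda_v(g)\ge0$.
\item[(iii)] Put $m_v=\Lambda_v(x)$ and $\rho_v=\Lambda_v(|x-m_v|^{2P})^{1/2P}$. Then
\[
\int\rho_v^{\,j}\,d\pi(v)\le(CP/\ell)^j\qquad\text{for }1\le j\le2P .
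\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $G$ from Lemma~\ref{lem:JL}, and put $z=Gx/\sqrt2$ and $k=\lfloor\ell/8\rfloor$. Adjoin to $\R[x]$ a variable $z_0$ of degree one, subject to $z_0^2=1-|z|^2$. Every element of the resulting ring is uniquely of the form $\xi=\alpha+z_0\beta$ with $\alpha,\beta\in\R[x]$. We write $\ev(\xi)=\alpha$ for its even part.

Suppose that $g$ is as in (ii), for instance $g=1$, and that $\deg\xi\le k+2P$. Then $g\beta^2\in\W$, because $d+2k+4P\le\ell/2$. Hence \eqref{eq:JL1} gives
\begin{equation}\label{eq:pos}
L\big(g\ev(\xi^2)\big)=L(g\alpha^2)+L\big(g\beta^2(1-|z|^2)\big)\ge0 .
\end{equation}

Let $dv$ be the uniform probability measure on $S^D$. Lemma~\ref{lem:kernel} in the appendix provides a polynomial $\varphi$ of degree at most $k$ and a number $\theta\le(CP/\ell)^{2P}$ with
\begin{equation}\label{eq:kernel}
\int\varphi(\ip{v}{\zeta})^2dv=1,\qquad\int\varphi(\ip{v}{\zeta})^2|\zeta-v|^{2P}dv=\theta
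\end{equation}
for all $\zeta\in S^D$. A polynomial that vanishes on $S^D$ is a multiple of $1-|\zeta|^2$. So \eqref{eq:kernel} also holds in our ring for $\zeta=(z_0,z)$. Define
\begin{equation}\label{eq:weights}
w_v=\ev\big(\varphi(\ip{v}{\zeta})^2\big),\qquad d\pi(v)=L(w_v)\,dv,\qquad\Lambda_v=\frac{L(w_v\,\cdot)}{L(w_v)} .
\end{equation}
By \eqref{eq:pos}, we have $w_v\in\W$ and (ii) holds. We ignore those $v$ with $L(w_v)=0$. For them $L(w_vF)=0$ by the Cauchy--Schwarz inequality. Thus (i) follows from $\int w_v\,dv=1$.

For (iii), let $\bar v$ consist of the last $D$ coordinates of $v$, and put $z'=Gx'/\sqrt2$. We claim that
\[
\rho_v^{2P}\le(\Lambda_v\otimes\Lambda_v)\big(|x-x'|^{2P}\big)\le4^P(\Lambda_v\otimes\Lambda_v)\big(|z-z'|^{2P}\big)\le16^P\Lambda_v\big(|z-\bar v|^{2P}\big).
\]
The middle step is \eqref{eq:JL2}. By (d), it is enough to check the other two steps for one-dimensional projections. For a linear form $q$, Jensen's inequality gives $(\lambda-\Lambda_v(q))^{2P}\le\Lambda_v((\lambda-q)^{2P})$ for all real $\lambda$. By (a) we may substitute $\lambda=q(x')$ and apply $\Lambda_v$, which gives the first step. The last step follows from the binary inequality $(\alpha-\beta)^{2P}\le2^{2P-1}(\alpha^{2P}+\beta^{2P})$.

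Finally, $|\zeta-v|^{2P}-|z-\bar v|^{2P}$ is a sum of squares of elements of degree at most $P$. Therefore \eqref{eq:pos} and \eqref{eq:kernel} yield
\[
\int\rho_v^{2P}d\pi\le16^P\int L\big(w_v|z-\bar v|^{2P}\big)dv\le16^P\theta .
\]
H\"older's inequality gives the smaller exponents.
\end{proof}

\section{Approximate representing measures}

\subsection{An explicit measure on the hypersphere}

The measure $\pi$ in \eqref{eq:weights} plays the role of the $Q$-representation in~\cite{DW}, but it lives on a sphere of dimension $O(d\log r)$. We return to $S^{n-1}$ by taking the normalized mean of each piece.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $x_v=m_v/|m_v|$, or any fixed unit vector if $m_v=0$. Let $\mu$ be the law of $x_v$ under $\pi$. Since $\Lambda_v(|x|^2)=1$, we have $1-\rho_v^2\le|m_v|^2\le1$.

Let $F$ first be a form of degree $d'\le d$ with $\|F\|_\infty\le1$. By Banach's theorem, the term of order $j$ in its Taylor expansion at $m_v$ comes from a multilinear form of norm at most $\binom{d'}{j}\le d^j/j!$. The linear term is annihilated by $\Lambda_v$. Lemma~\ref{lem:multi}, together with (a) and (c), now gives
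\begin{equation}\label{eq:taylor}
|\Lambda_v(F)-F(m_v)|\le\sum_{j=2}^d\frac{(2d\rho_v)^j}{j!}.
\end{equation}
Moreover $|F(m_v)-F(x_v)|\le1-|m_v|^{d'}\le d\rho_v^2$.

A general $F$ of degree at most $d$ equals, modulo $1-|x|^2$, a sum of two forms of degrees $d$ and $d-1$. On the sphere these are its even and odd parts, so each is bounded by $\|F\|_\infty$. Hence
\[
|\Lambda_v(F)-F(x_v)|\le\eta_v\|F\|_\infty,\qquad\eta_v=2d\rho_v^2+2\sum_{j=2}^d\frac{(2d\rho_v)^j}{j!}.
\]
Lemma~\ref{lem:local}(ii) gives $V(x_v)\le\eta_v$. Part (iii) gives $\int\eta_v\,d\pi\le C(dP/\ell)^2$, because $\ell\ge CdP$. The theorem now follows from part (i).
\end{proof}

\subsection{The fourth order bound}

For a nonnegative form we can improve \eqref{eq:taylor}, because the Taylor terms of order two and three cannot be very negative.

\begin{lemma}\label{lem:fourth}
Let $d$ be even and $P=pd$. Let $\Lambda$ be normalized, of level $2P$ and rank at most $r$. Suppose that $m=\Lambda(x)$ satisfies $|m|\le1$ and $d\,\|x-m\|_{2P}\le\delta\le1$. Then every form $f$ of degree $d$ with $0\le f\le1$ on $S^{n-1}$ satisfies $\Lambda(f)\ge-C\delta^4$.
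\end{lemma}

\begin{proof}
We may assume that $\delta>0$. We may also assume that $d\ge4$, since nonnegative quadratic forms are sums of squares. Expand $f(m+h/d)=\sum_jf_j(h)$ into homogeneous parts. The multilinear form of $f_j$ has norm at most $1/j!$, and $0\le f_0\le1$. Put $u=d(x-m)$, so that $\|u\|_{2P}\le\delta$ and $\Lambda(f_1(u))=0$. By Lemma~\ref{lem:multi},
\begin{equation}\label{eq:three}
\Lambda(f)\ge f_0+\Lambda(f_2(u))+\Lambda(f_3(u))-C\delta^4 .
\end{equation}

We first derive a pointwise bound on $f_3$. Since $f\ge0$ on $\R^n$, evaluating at $\pm h$ gives $|f_1(h)+f_3(h)|\le f_0+f_2(h)+|h|^4$ for $|h|\le1$. Use this at $h$ and at $h/2$ to eliminate $f_1$. The result is
\begin{equation}\label{eq:f3}
|f_3(h)|\le4f_0+2f_2(h)+2|h|^4 .
\end{equation}
This also holds for $|h|>1$, where the right hand side is at least $|h|^4$.

Let $\tau=f_0+\delta^4$. Taking $|h|^4=\tau$ in \eqref{eq:f3} shows that $f_2(h)\ge-3\sqrt\tau\,|h|^2$, and by homogeneity this holds for all $h$. So there is a symmetric matrix $A$, with all eigenvalues at least $\tau^{1/4}\ge\delta$, such that
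\[
|Ah|^2=f_2(h)+4\sqrt\tau\,|h|^2 .
\]
For a unit vector $h$, apply \eqref{eq:f3} to $\lambda h$ with $\lambda=|Ah|$. This gives $\lambda^3|f_3(h)|\le8\lambda^4$. Thus $|f_3(h)|\le8|Ah||h|^2$ for all $h$. The symmetric trilinear form of $f_3$ is
\[
Q(h_1,h_2,h_3)=\frac1{48}\sum_{\varepsilon\in\{\pm1\}^3}\varepsilon_1\varepsilon_2\varepsilon_3\,f_3(\varepsilon_1h_1+\varepsilon_2h_2+\varepsilon_3h_3).
\]
For unit vectors it therefore satisfies
\begin{equation}\label{eq:Q}
|Q(h_1,h_2,h_3)|\le12\big(|Ah_1|+|Ah_2|+|Ah_3|\big).
\end{equation}

We next transfer this bound to $\Lambda$. For $i\ge0$ let $E_i$ be the spectral subspace of $A$ for the interval $[2^i\delta,2^{i+1}\delta)$. Let $u_i$, $u_{<i}$ and $u_{>i}$ be the projections of $u$ onto $E_i$ and onto the sums of the earlier and of the later subspaces. If $h_1\in\bigoplus_{j\ge i}E_j$ and $h_2,h_3\in\bigoplus_{j\le i}E_j$, then \eqref{eq:Q} gives
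\begin{equation}\label{eq:Q2}
|Q(h_1,h_2,h_3)|\le60\,|Ah_1||h_2||h_3| .
\end{equation}
Expand $Q(u,u,u)$ over triples of subspaces, and group the triples by their median index $i$. Then $f_3(u)$ is the sum over $i$ of
\[
6Q(u_{>i},u_i,u_{<i})+3Q(u_{>i},u_i,u_i)+3Q(u_i,u_i,u_{<i})+Q(u_i,u_i,u_i).
\]
By \eqref{eq:Q2}, this expression equals $\ip{Au}{B_i(u_i,u)}$ for a bilinear map $B_i$ of norm at most $C$. In turn, $|B_i(u_i,u)|^2=\ip{u_i}{B_i'(u,u,u)}$ for a trilinear map $B_i'$ of norm at most $C$. Put $\sigma=\|Au\|_2$, so that $\|u_i\|_2\le\sigma/(2^i\delta)$. By (b), (c) and Lemma~\ref{lem:multi},
\[
\|B_i(u_i,u)\|_2^2\le\|u_i\|_2\,\|B_i'(u,u,u)\|_2\le C2^{-i}\sigma\delta^2 .
\]
Summing over $i$ and using Young's inequality, we obtain
\[
|\Lambda(f_3(u))|\le\sigma\sum_i\|B_i(u_i,u)\|_2\le C\sigma^{3/2}\delta\le\sigma^2+C\delta^4 .
\]

On the other hand,
\[
\Lambda(f_2(u))\ge\sigma^2-4\sqrt\tau\,\delta^2\ge\sigma^2-\tau-4\delta^4=\sigma^2-f_0-5\delta^4 .
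\]
Inserting the last two bounds into \eqref{eq:three} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L$ be the functional of Section~\ref{sec:msym}. Apply Lemma~\ref{lem:local} with $d=2a$ and with $2r$ in place of $r$. Let $f$ be a form of degree $d$ with $0\le f\le1$ on the sphere. If $d\rho_v\le1$ we use Lemma~\ref{lem:fourth}. Otherwise we use \eqref{eq:taylor} and $f(m_v)\ge0$. In both cases
\[
\Lambda_v(f)\ge-C(d\rho_v)^4-\sum_{j=4}^d\frac{(2d\rho_v)^j}{j!}.
\]
By parts (i) and (iii) of Lemma~\ref{lem:local}, we have $L(f)\ge-C(dP/\ell)^4$.

Now let $T$ be a form of degree $2a$. Taking $f=(\nu|x|^{2a}-T)/(\nu-\nu_{\min})$ gives
\begin{equation}\label{eq:perf}
\tr(Z_TM_a)\le\nu+C\Big(\frac{a^2\log r}{\ell}\Big)^4(\nu-\nu_{\min}),
\end{equation}
which is trivial if $\nu=\nu_{\min}$. The measure is provided by the minimax argument of Section~\ref{sec:duality}.
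\end{proof}

\subsection{For the case of convex bodies}

We first show that at low rank, scalar affine constraints also control the powers of a matrix pencil of any size.

\begin{lemma}\label{lem:pencil}
Let $b$ and $t\ge16sb$ be powers of two. Let $\Lambda$ be normalized, of level $2t$ and rank at most $r$, and let it satisfy every affine inequality valid on $K$. Let $A(x)$ be a real symmetric matrix with affine entries whose operator norm is at most one on $K$. Then every unit vector $\alpha$ satisfies
\[
\Lambda\big(|A^b\alpha|^2\big)\le\exp\big(28\,b\sqrt{s/t}\,\big).
\]
\end{lemma}

\begin{proof}
Let $g$ be affine with $|g|\le1$ on $K$. The identity
\[
2(1-g^2)=(1-g)^2(1+g)+(1+g)^2(1-g)
\]
shows that $\Lambda(g^{2i+2})\le\Lambda(g^{2i})$ for $i<t$. Hence $\Lambda(g^{2t})\le1$.

For $j=1,2,4,\dots,b$ put $\Phi_j=\max_{|\alpha|=1}\Lambda(|A^j\alpha|^{2t/j})$. Apply Lemma~\ref{lem:weak} with $t/j$ in place of $t$, and use $1-\xi\ge e^{-2\xi}$ on $[0,1/2]$. This gives
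\[
\Phi_j\le e^{8\sqrt{st/j}}\max_{|\alpha|=|\beta|=1}\Lambda\big(\ip{\beta}{A^j\alpha}^{2t/j}\big).
\]
For $j=1$ the maximum is at most one, by the first paragraph. For $j\ge2$ write $\ip{\beta}{A^j\alpha}=\ip{A^{j/2}\beta}{A^{j/2}\alpha}$. Both parts of (b) then show that the maximum is at most $\Phi_{j/2}$. Since $8\sum_{i\ge0}2^{-i/2}<28$, we conclude that $\Phi_b\le e^{28\sqrt{st}}$. By (c), $\Lambda(|A^b\alpha|^2)\le\Phi_b^{b/t}$.
\end{proof}

Now let $L$ be as in Theorem~\ref{thm:convex}. For a polynomial $h$ define
\[
[h]_k=\sup\{|L(hq^2)|:\ \deg q\le k,\ L(q^2)=1\}.
\]
The next lemma replaces one true point of $K$ by the variable $x$, at a very small loss.

\begin{lemma}\label{lem:replace}
Let $N\ge\max\{4,d\}$ be a power of two. Put $b=N^2s$ and $t=N^4s^2$, and assume that $k+2t\le\ell$. Let $\kappa(x,x')$ be a polynomial of degree at most $d$ in $x$ that is affine in $x'$. Then
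\[
[\kappa(x,x)]_k\le e^{15/N^2}\max_{v\in K}\,[\kappa(x,v)]_{k+bd}.
\]
\end{lemma}

\begin{proof}
Let $H$ be the space of polynomials of degree at most $k+bd$, with the inner product $L(qq')$ and with null vectors factored out. Define a symmetric operator $A(v)$ on $H$, affine in $v\in\R^n$, by $\ip{q}{A(v)q'}=L(\kappa(\cdot,v)qq')$. It is well defined by the Cauchy--Schwarz inequality, since $k+(b+1)d\le\ell$. Its norm is $[\kappa(x,v)]_{k+bd}$. By homogeneity, it is enough to bound $[\kappa(x,x)]_k$ by $e^{15/N^2}$ when this norm is at most one on $K$.

Fix $q$ with $\deg q\le k$ and $L(q^2)=1$, and put $\Lambda=L(q^2\,\cdot)$. In $H$ we have $A(v)^bq=\kappa(\cdot,v)^bq$. Thus $|A(v)^bq|^2=\Lambda(\kappa(\cdot,v)^{2b})$ for all $v\in\R^n$. Apply $\Lambda$ in the variable $v$. Lemma~\ref{lem:pencil} gives
\[
(\Lambda\otimes\Lambda)(\kappa^{2b})\le e^{28b/N^2}.
\]

Write $\kappa^b=\sum_i\alpha_i(x)\beta_i(x')$. Consider the operator $\sum_i|\alpha_i\rangle\langle\beta_i|$ on the Euclidean space defined in the same way by $\Lambda$ in degree at most $bd$. This space has dimension at most $r$. The trace of the operator is $\Lambda(\kappa(x,x)^b)$, and its squared Frobenius norm is $(\Lambda\otimes\Lambda)(\kappa^{2b})$. Since $b$ is even,
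\[
|\Lambda(\kappa(x,x))|^b\le\Lambda\big(\kappa(x,x)^b\big)\le\sqrt r\,e^{14b/N^2}\le e^{15b/N^2}.\qedhere
\]
\end{proof}

It remains to reduce a general polynomial to a multiaffine one. We do so by comparing sampling with and without replacement, as in the classical finite de Finetti theorem~\cite{DF}.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $N$ be the largest power of two with $3N^4s^2\le\ell$. If $C_d$ is large enough, then $N\ge\max\{4,d\}$. Let $F$ have degree at most $d$ and satisfy $0\le F\le1$ on $K$. The symmetric multiaffine function with $B(x,\dots,x)=F(x)$ is
\[
B(v_1,\dots,v_d)=\frac1{d!}\sum_{\emptyset\ne I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}|I|^d\,F\Big(\frac1{|I|}\sum_{i\in I}v_i\Big).
\]
Hence $|B|\le(2e)^d$ on $K^d$.

Let $U(v_1,\dots,v_N)$ be the average of $B(v_{i_1},\dots,v_{i_d})$ over tuples of distinct indices. The average over all tuples is $F(N^{-1}\sum_iv_i)$, and at most a fraction $d^2/2N$ of the tuples contain a repetition. Therefore
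\[
|U|\le\beta:=\max_KF+d^2(2e)^d/N\qquad\text{on }K^N .
\]
The polynomial $U$ is affine in each argument and has total degree at most $d$. With $b$ and $t$ as in Lemma~\ref{lem:replace}, put $k_j=(N-j)bd\le t$. That lemma and induction on $j$ give
\[
[U(x,\dots,x,v_{j+1},\dots,v_N)]_{k_j}\le e^{15j/N^2}\beta\qquad\text{for all }v_{j+1},\dots,v_N\in K .
\]
For $j=N$ this yields $L(F)\le e^{15/N}\beta\le\max_KF+O_d(1/N)$. A polynomial with $|F|\le1$ on $K$ is handled by passing to $(1+F)/2$. Since $1/N=O((\log^2r/\ell)^{1/4})$, the minimax argument of Section~\ref{sec:duality} completes the proof.
\end{proof}

\subsection{For the case of quantum states}

The proof of Theorem~\ref{thm:entropy} is independent of the preceding sections. It uses the chain rule for successive measurements, as in~\cite{BH}, together with the following quantitative form of the no-hiding principle~\cite{BP}.

\begin{lemma}\label{lem:hide}
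For every state $\omega_{AB}$ there is a measurement of $A$, with outcome $X$, such that
\[
2I(X:B)+S(A|B)\ge\tfrac1{18}\big(1-\tr\omega_A^2\big).
\]
\end{lemma}

\begin{proof}
Purify $\omega$ as $\sum_i\sqrt{\lambda_i}\,\ket{i}_A\ket{\phi_i}_{BE}$, in Schmidt form. Our measurement will leave $BE$ in a pure state. Then $I(X:E)-I(X:B)=S(E)-S(B)=S(A|B)$, so the left hand side equals $I(X:B)+I(X:E)$.

First apply the Kraus operators $\sqrt{\lambda_i}\proj{i}$ and, for $i<j$, $\sqrt{\lambda_j}\proj{i}+\sqrt{\lambda_i}\proj{j}$. Their squares sum to the identity. An outcome of the second kind has total probability $1-\tr\omega_A^2$, and leaves the state $(\ket{i}\ket{\phi_i}+\ket{j}\ket{\phi_j})/\sqrt2$. In that case we go on to measure the remaining qubit in one of the three Pauli bases.

Put $Y=\tr_E|\phi_i\rangle\langle\phi_j|$ and $\Delta=\frac12\|\phi_i^E-\phi_j^E\|_1$. In the basis $\ket i,\ket j$, the conditional states of $E$ differ from their average by $\Delta$ in trace norm. In the other two bases, the conditional states of $B$ differ from their average by $\frac12\|Y\pm Y^\dagger\|_1$. By Uhlmann's theorem, $\|Y\|_1$ is the root fidelity of $\phi_i^E$ and $\phi_j^E$, which is at least $1-\Delta$. So one of the three differences is at least $1/3$, and we choose that basis. By Pinsker's inequality it yields information at least $1/18$ about $B$ or about $E$. The chain rule completes the proof.
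\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $B$ consist of the last $k$ systems. Measure the first $k$ systems $A_1,\dots,A_k$ in turn, each time applying Lemma~\ref{lem:hide} to the state of $A_jB$ given the earlier outcomes $X_{<j}$. The chain rule and strong subadditivity give
\begin{gather*}
\sum_jI(X_j:B|X_{<j})\le S(M_k),\\
S(A_j|BX_{<j})\le S(M_{k+1})-S(M_k)\le S(M_k)/k .
\end{gather*}
Hence for some $j$, the state $\omega$ of the unmeasured systems given $X_{<j}$ satisfies $\E(1-\tr\omega_1^2)\le54\,S(M_k)/k$.

The state $\omega$ is permutation invariant. If $x$ is a top eigenvector of $\omega_1$, then $\omega_a$ has weight at most $a(1-\tr\omega_1^2)$ outside $\ket{x}^{\otimes a}$. So $\|\omega_a-\proj{x}^{\otimes a}\|_1\le2\sqrt{a(1-\tr\omega_1^2)}$. Now average, using $M_a=\E\,\omega_a$ and $2\sqrt{54}<15$. Conditioning contracts pairs of indices of $M$ with Hermitian matrices, so it preserves maximal symmetry. In that case $\omega_1$ is real, and $x$ can be chosen real.
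\end{proof}

\section{Consequences for the semidefinite programming relaxations}

\subsection{Performance of a low rank solution}

By \eqref{eq:perf}, any feasible point of low rank gives a \emph{lower} bound on $\nu$, whether or not it is optimal. If it is optimal, its value is also an upper bound, and $\nu$ is determined up to $C(a^2\log r/\ell)^4(\nu-\nu_{\min})$. Read in the other direction, the inequality answers our opening question.

\begin{corollary}\label{cor:rank}
Let $0<\epsilon\le1$ and let $T$ be a form of degree $2a$. If a maximally symmetric state $M$ on $\ell$ systems has $\tr(Z_TM_a)>\nu+\epsilon(\nu-\nu_{\min})$, then
\[
\max\{2,\rank M\}\ge\exp\big(c\,\epsilon^{1/4}\ell/a^2\big).
\]
\end{corollary}

\begin{proof}
Let $r$ be the left hand side. Either $\ell<Ca^2\log r$, or \eqref{eq:perf} applies.
\end{proof}

\subsection{Limits of the bounds}\label{sec:limits}

Known examples restrict how far these results can be improved.

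\subsubsection*{The exponent four}
The Choi--Lam quartic, regarded as a form in five variables, has relaxation error $\Omega(\ell^{-4})$~\cite[Theorem 3.4]{BKSl}. Every solution in five variables has rank $O(\ell^4)$. So for $a=2$ and ranks of this size, Theorem~\ref{thm:main} is optimal up to a factor $\log^4\ell$. In particular the exponent cannot be increased.

\subsubsection*{The range of ranks}
The lower bound for random tensors in~\cite{HKPRSS} implies the following. For every small $\eta>0$ and large $n$, there is a quartic form with $\|T\|_\infty=1$ whose relaxation at level $\ell=\lfloor n^{c\eta}\rfloor$ has value at least $n^{1/2-\eta}$. The solution has rank at most $n^\ell=\exp(O_\eta(\ell\log\ell))$. Hence for quartic forms the worst $F1$ error is bounded when $\log r\le c\ell$, and is unbounded when $\log r$ is allowed to be a large multiple of $\ell\log\ell$.

\subsubsection*{Rank and entropy}
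Give the solution just described the weight $n^{-1/4}$, and mix it with a state $\proj{x}^{\otimes\ell}$. For small $\eta$, the entropies of all marginals tend to zero while the value of $T$ tends to infinity. So Theorem~\ref{thm:entropy} would be false in the $F1$ norm.

\subsubsection*{Convex bodies}
There are systems of parity equations in $n$ Boolean variables, with three variables in each equation, such that at most $3/4$ of the equations can be satisfied, although a functional of level $\Omega(n)$ satisfies all of them together with $x_i^2=1$~\cite{Gri,Sch}. The fraction of satisfied equations is a multilinear cubic, so it is at most $3/4$ on $[-1,1]^n$. The functional satisfies $1\pm x_i\ge0$ and has rank at most $2^n$. Thus the error on the cube can be constant at rank $e^{O(\ell)}$, whereas by Theorem~\ref{thm:convex} it tends to zero at rank $e^{o(\sqrt\ell)}$.

\section{Discussion}

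We have shown that in the real de Finetti theorem, and hence in the analysis of the SDP hierarchy on the hypersphere, the number of variables can be replaced by the logarithm of the rank. In this sense the bounds in terms of $n$ describe the case of full rank. The reason is that a functional of rank $r$ obeys the same union bound as a measure with $r$ atoms.

Our results apply to a given solution. They do not say that an optimal solution of low rank exists or can be found quickly, and so they give no new worst case running time. They do show that a method which searches only over moment matrices of rank $e^{o(\ell)}$ cannot be seriously misled about a form of fixed degree on the sphere.

Two questions seem particularly natural. The first is whether $\log^2r$ can be replaced by $\log r$ in Theorem~\ref{thm:convex}, which would match the example on the cube. The second concerns the explicit measure of Theorem~\ref{thm:explicit}, for which we prove only a second order bound. The fourth order measure comes from duality, and it would be useful to have an equally direct formula for it.

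\appendix

\section{A technical lemma}

The kernel used in Section~\ref{sec:local} is a power of the Dirichlet kernel, as in Jackson's theorem.

\begin{lemma}\label{lem:kernel}
Let $D=C_1P$ and $k\ge P+D$. There are a polynomial $\varphi$ of degree at most $k$ and a number $\theta\le(CP/k)^{2P}$ such that \eqref{eq:kernel} holds for all $\zeta\in S^D$.
\end{lemma}

\begin{proof}
Let $b=P+D$ and $J=2\lfloor k/b\rfloor+1$, so that $J\ge\max\{3,k/b\}$. The function
\[
\psi(\cos\alpha)=\Big(\frac{\sin(J\alpha/2)}{J\sin(\alpha/2)}\Big)^b
\]
is a polynomial in $\cos\alpha$ of degree $b\lfloor k/b\rfloor\le k$. By rotation invariance, the integrals in \eqref{eq:kernel} do not depend on $\zeta$. Let $\varphi$ be the multiple of $\psi$ for which the first integral equals one. Since a chord is no longer than its arc,
\[
\theta\le\frac{\int_0^\pi\psi(\cos\alpha)^2\,\alpha^{2P}\sin^{D-1}\alpha\,d\alpha}{\int_0^\pi\psi(\cos\alpha)^2\sin^{D-1}\alpha\,d\alpha}.
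\]
Put $\alpha_0=\pi/J$. On $[0,\pi]$ we have $|\psi(\cos\alpha)|\le\min\{1,\alpha_0/\alpha\}^b$, so the numerator is at most $2\alpha_0^{2P+D}/D$. On $[0,\alpha_0]$ we have $\psi(\cos\alpha)\ge(2/\pi)^b$ and $\sin\alpha\ge2\alpha/\pi$, so the denominator is at least $(2/\pi)^{2b+D}\alpha_0^D/D$. Therefore
\[
\theta\le2(\pi/2)^{2b+D}(\pi b/k)^{2P}\le(CP/k)^{2P}.\qedhere
\]
\end{proof}

\end{document}
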